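# Fluctuating group size and the tragedy of the commune: a proof from one mixed derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** In games with continuous cooperative investments, evolutionary branching can split a population into high and low investors. Brännström, Gross, Blasius and Dieckmann determined how fluctuations in group size affect this outcome. Their analysis concerns smooth payoffs that depend only on a player's investment and the group's average investment. Mean group size is held fixed, and fluctuations are measured by the mean inverse group size. Here we give a simpler proof of their results. We compute one mixed derivative of invasion fitness and find that fluctuations act only by moving the argument of an affine function. It follows at once that strong fluctuations make any branching point locally evolutionarily stable when benefits and costs combine additively. When they combine multiplicatively, fluctuations can create or remove branching points. The general classification reduces to the signs of the affine function at the two ends of an interval. We also correct some signs in the original description of that classification.

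## 1. Introduction

Many organisms invest in goods that their neighbours also enjoy, and individuals often differ widely in how much they invest. Such differences can arise through gradual evolution. Doebeli et al. (2004) showed, for a two-player snowdrift game, that a uniform population can evolve to an intermediate investment and then divide into cooperators and defectors. They called this outcome the tragedy of the commune. Sasaki and Okada (2015) later studied the reverse process, in which the two types merge.

Natural groups seldom have a constant size, and this matters for the outcome. In a model of social amoebas, Brännström and Dieckmann (2005) found that variation in the number of players favours branching. Brännström et al. (2011), cited below as BGBD, showed that in the snowdrift game it has the opposite effect. They explained both findings by a classification based on second derivatives of the payoff. Peña and Nöldeke (2016) have since analysed variable group size in games with two discrete strategies.

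The proof in BGBD is the only one we know for their classification. It is elementary, but it has several stages. Invasion fitness is extracted from a multinomial sum. Two stability conditions are then computed separately, each involving all three second derivatives of the payoff. The region between the two corresponding lines in a parameter plane is examined once for additive payoffs and once for multiplicative payoffs. General payoffs receive a further case analysis.

Our purpose is to replace these stages by a single calculation. We differentiate invasion fitness once in the mutant's strategy and once in the resident's. The curvature of the payoff in the player's own investment does not appear in the result, and the distribution of group sizes appears only through its mean and one further number. What remains is to inspect an affine function on an interval. The link between this mixed derivative and the two stability conditions is standard (Eshel 1983; Geritz et al. 1998). The model and the conclusions are due to BGBD, and our contribution is the shorter route to them.

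## 2. Cooperation games in groups of random size

This section sets out the model of BGBD in terms of a player's weight within its group. We describe group sizes, payoffs and invasion fitness, and then fix the notions of stability.

### 2.1 Group sizes

Let $q_k$ be the fraction of groups with $k\ge1$ members, and put

$$n=\sum_k kq_k,\qquad \theta=\sum_k \frac{q_k}{k}.$$

We assume $1<n<\infty$. A given player is in a group of size $k$ with probability $p_k=kq_k/n$, and then has weight $w=1/k$ in the group average. Writing $\mathbb E$ for expectation with respect to $p_k$, we have $\mathbb E[w]=1/n$ and $\mathbb E[w^2]=\theta/n$.

BGBD measure the strength of fluctuations by the mean inverse size $\theta$. At given $n$, an equivalent measure is

$$\tau=\frac{\mathbb E[w(1-w)]}{\mathbb E[1-w]}=\frac{1-\theta}{n-1}.\tag{1}$$

Thus *stronger fluctuations mean smaller $\tau$*. We have $\theta<1$ because $n>1$, and $\theta\ge1/n$ by Jensen's inequality. Hence

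$$0<\tau\le 1/n,$$

with equality exactly when group size is fixed. For non-integer $n$, the value $1/n$ is only a formal reference point.

Arbitrarily small values of $\tau$ occur. For an integer $N\ge n$, the distribution with $q_N=(n-1)/(N-1)$ and $q_1=1-q_N$ has mean $n$ and $\tau=1/N$.

### 2.2 Payoffs

Investments lie in an interval. A player who invests $x$, in a group of size $k$ with average investment $s$, receives $P(x,s,k)$. We take $P$ to be twice continuously differentiable in $(x,s)$, and use the subscripts 1 and 2 for derivatives in $x$ and $s$.

The main theorem concerns *size-independent* payoffs $P(x,s)$. Such a payoff is *additive* if $P=B(s)-C(x)$. It is *multiplicative* if $P=B(s)C(x)$, with $B$ positive and increasing and $C$ nonnegative and decreasing.

For size-independent payoffs, all limits and derivatives below can be taken inside $\mathbb E$ by dominated convergence. This is because $0<w\le1$, and $P$ and its first two derivatives are bounded on compact sets. In the few statements about size-dependent payoffs we assume these interchanges, as BGBD tacitly do. They always hold if only finitely many sizes occur.

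### 2.3 Invasion fitness

Groups form at random, and each strategy grows at its expected payoff minus a loss rate common to all strategies. A rare mutant $m$ in a resident population $r$ then has invasion fitness

$$f(r,m)=\mathbb E\big[P\big(m,\;wm+(1-w)r,\;k\big)-P(r,r,k)\big],\tag{2}$$

as shown in Appendix A.

### 2.4 Evolutionary outcomes

We use the same second-order notions of stability as BGBD. The selection gradient is $g(r)=f_m(r,r)$, where letter subscripts denote partial derivatives. An interior zero $r^*$ of $g$ is a *singular strategy*, and an asterisk denotes evaluation at $(r^*,r^*)$.

A singular strategy is *convergence stable* if $g'(r^*)<0$. It is *locally evolutionarily stable* if $f^*_{mm}<0$. It is a *branching point* if $g'(r^*)<0<f^*_{mm}$.

## 3. Evolutionary effects of fluctuations

We begin with the level of investment and then turn to branching. After stating the branching criterion, we apply it to additive, multiplicative and general payoffs.

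### 3.1 Effects on the level of investment

Differentiating (2) in $m$ and setting $m=r$ gives

$$g(r)=\mathbb E\big[P_1(r,r,k)+wP_2(r,r,k)\big]=\frac1n\sum_kq_k\varphi_k(r),\tag{3}$$

where $\varphi_k(r)=kP_1(r,r,k)+P_2(r,r,k)$. If $\varphi_k(r)$ is convex in $k$, Jensen's inequality shows that $g(r)$ is at least $\varphi_n(r)/n$, the gradient at fixed size $n$. If it is concave, the inequality is reversed. We have taken this step unchanged from BGBD.

For size-independent payoffs, (3) becomes

$$g(r)=P_1(r,r)+\frac1nP_2(r,r).\tag{4}$$

### 3.2 Effects on the tragedy of the commune

From now on payoffs are size-independent. At a singular strategy, define

$$a=-\frac{n}{n-1}\,g'(r^*),\qquad L(\tau)=P^*_{12}+\tau P^*_{22}.$$

Convergence stability means $a>0$. By (4),

$$a=-\frac{nP^*_{11}+(n+1)P^*_{12}+P^*_{22}}{n-1}.\tag{5}$$

So $a$ is unaffected by fluctuations, and it takes every real value as $P_{11}^*$ varies. For given $n$, $P^*_{12}$ and $P^*_{22}$, we call the set of values of $a$ that give a branching point the *scope for branching*.

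BGBD do not number their results, so we collect them in one statement.

**Theorem.** *Let the payoff be size-independent and twice continuously differentiable. Consider the group-size distributions with a given finite mean $n>1$.*

*(a) All these distributions have the same selection gradient. They therefore have the same singular strategies, and the same ones are convergence stable.*

*(b) A singular strategy is a branching point if and only if*

$$0<a<-L(\tau),\tag{6}$$

*and it is locally evolutionarily stable if $a+L(\tau)>0$.*

*(c) Suppose that $P^*_{12}\ge0$, as holds for additive payoffs, and that $r^*$ is a branching point for some distribution. Then there is a threshold $\tau_c>0$ such that $r^*$ is a branching point for $\tau>\tau_c$ and locally evolutionarily stable for $\tau<\tau_c$. For additive payoffs, moreover, $B''(r^*)<0$ and $C''(r^*)<0$.*

*(d) Multiplicative payoffs have $P^*_{12}\le0$, and for them fluctuations can either induce or prevent branching. Given any two distributions with different $\tau$, some multiplicative game has a singular strategy that is a branching point under the first and locally evolutionarily stable under the second. If $C$ is linear, branching is impossible at fixed group size, although it can occur with fluctuations.*

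*(e) The signs of $P^*_{12}$, $P^*_{12}+P^*_{22}/n$ and $P^*_{22}$ determine how the scope for branching responds to fluctuations, as listed in Table 1.*

Part (a) is equation (4). The rest follows from one identity, derived in Appendix B:

$$\boxed{\,f^*_{mm}=-\Big(1-\frac1n\Big)\big(a+L(\tau)\big).\,}\tag{7}$$

Since $n>1$, this gives (b) immediately. Substituting (1) and (5) turns (7) into

$$nf^*_{mm}=nP^*_{11}+2P^*_{12}+\theta P^*_{22}.\tag{8}$$

Equations (5) and (8) recover the two stability conditions of BGBD, and (6) is equivalent to their combined inequality.

#### 3.2.1 Additive payoffs

Let $P^*_{12}\ge0$. At a branching point, (6) gives $\tau P^*_{22}<-(a+P^*_{12})<0$, so $P^*_{22}<0$. For every distribution we can therefore write

$$a+L(\tau)=|P^*_{22}|\,(\tau_c-\tau),\qquad \tau_c=\frac{a+P^*_{12}}{|P^*_{22}|}>0.$$

By (b), $\tau_c$ is the required threshold. Distributions with $\tau<\tau_c$ exist by Sect. 2.1.

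For an additive payoff, $P^*_{12}=0$ and $B''(r^*)=P^*_{22}<0$. Equation (8) then forces $-C''(r^*)=P^*_{11}>0$. This proves (c).

For example, the game simulated by BGBD has $n=2$, $P^*_{11}=3.2$, $P^*_{12}=0$ and $P^*_{22}=-11.2$, so $\tau_c=3/7$. Pairs have $\tau=1/2$ and give branching. Equally frequent groups of one and three have $\tau=1/3$ and do not.

#### 3.2.2 Multiplicative payoffs

Here $P^*_{12}=B'(r^*)C'(r^*)\le0$. One family of games shows that fluctuations can act in either direction. Choose $r^*>0$, $b=\pm1$ and $t\in(0,1]$, and let

$$B(s)=1+n(s-r^*)+\tfrac b2(s-r^*)^2,\qquad C(x)=1-(x-r^*)+\tfrac c2(x-r^*)^2.\tag{9}$$

Restrict investments to an interval around $r^*$ on which both factors are positive and monotone. Then $r^*$ is singular by (4), and $(P^*_{11},P^*_{12},P^*_{22})=(c,-n,b)$. By (5) we can choose $c$ so that $a=n-bt>0$, which gives

$$a+L(\tau)=b(\tau-t).$$

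As $\tau$ falls through $t$, branching appears if $b=1$ and disappears if $b=-1$. For two given distributions, place $t$ between their values of $\tau$ and choose $b$ accordingly.

At fixed group size, (8) reads $nf^*_{mm}=nP^*_{11}+P^*_{12}+L(1/n)$. At a branching point $L(1/n)<0$ by (6), so $P^*_{11}>0$. A linear $C$ has $P^*_{11}=0$ and thus excludes branching.

Fluctuations remove this obstacle. Following the amoeba model of Brännström and Dieckmann (2005), take $P=e^{\beta s}(1-x)$ on $[0,1]$, with $\beta>n$. By (4), $r^*=1-n/\beta$ is singular. With $\gamma=\beta e^{\beta r^*}$ we find

$$a=\frac{\gamma}{n-1},\qquad L(\tau)=\gamma(n\tau-1).$$

Criterion (6) becomes $n\theta>2$, which holds under strong enough fluctuations whenever $n>2$. This completes (d).

### 3.3 Classification for general payoffs

By (6), the scope for branching is the interval $(0,-L(\tau))$. As fluctuations grow, $L(\tau)$ moves monotonically from $L(1/n)$ towards $L(0)=P^*_{12}$. It falls if $P^*_{22}>0$ and rises if $P^*_{22}<0$. The four sign patterns of the endpoints give Table 1, which proves (e).

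**Table 1.** The scope for branching as fluctuations increase at fixed mean group size.

| $L(0)=P^*_{12}$ | $L(1/n)=P^*_{12}+P^*_{22}/n$ | Scope for branching |
|---|---|---|
| $\ge0$ | $\ge0$ | Always empty |
| $\ge0$ | $<0$ | Nonempty at fixed size, then shrinks, with length tending to zero |
| $<0$ | $\ge0$ | Empty at fixed size, then opens and grows |
| $<0$ | $<0$ | Never empty: grows if $P^*_{22}>0$, shrinks if $P^*_{22}<0$, constant if $P^*_{22}=0$ |

BGBD separate their cases by comparing $nP^*_{12}+P^*_{22}$ with $P^*_{12}+P^*_{22}/n$. These quantities are $nL(1/n)$ and $L(1/n)$, so their comparison is the sign test in our second column.

Two passages in the arXiv version of BGBD need correction.

- The running text of their classification reverses the direction of the effect in our last two rows. The directions in Table 1 are the ones implied by their own stability conditions. For the third row, the caption of their Fig. 5 also agrees with us.
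- For multiplicative payoffs at fixed size, they place the branching region in the quadrant $P^*_{11}>0$, $P^*_{22}<0$. Only the first inequality is necessary, and it is the one their conclusion about linear costs uses. The game (9) with $b=t=1$ branches at fixed size although $P^*_{22}>0$.

## 4. Conclusions

For size-independent payoffs and a given mean group size, fluctuations leave directional selection unchanged. Their whole effect on branching is to reduce $\tau$ in the expression $P^*_{12}+\tau P^*_{22}$. The curvature $P^*_{22}$ therefore sets the direction of the effect, and the interaction term $P^*_{12}$ decides whether branching can persist as $\tau\to0$. No separate theory is needed for additive or multiplicative payoffs.

These conclusions have the same limits as the original ones. They are local and do not describe the population after it has branched. They also rely on the chosen measure of fluctuations. Since $\theta\le(1+q_1)/2$, the limit $\tau\to0$ requires almost all groups to have a single member, which a large variance alone does not ensure.

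## Appendix A: Invasion fitness

Let the mutant have frequency $\varepsilon$, and let $R_m$ and $R_r$ be the expected payoffs of a mutant and a resident. The common loss rate cancels from the frequency dynamics, leaving $\dot\varepsilon/\varepsilon=(1-\varepsilon)(R_m-R_r)$.

In a group of size $k$, all partners of a given player are residents with probability $(1-\varepsilon)^{k-1}$, which tends to 1 as $\varepsilon\to0$. The group average is then $wm+(1-w)r$ if the player is a mutant, and $r$ otherwise. Taking the limit inside $\mathbb E$ gives (2).

## Appendix B: The mixed derivative

Differentiating (2) in $m$ gives $f_m=\mathbb E[P_1+wP_2]$, evaluated at $x=m$ and $s=wm+(1-w)r$. The resident strategy enters this expression only through $s$, with coefficient $1-w$. Hence

$$f^*_{rm}=\mathbb E\big[(1-w)(P^*_{12}+wP^*_{22})\big].\tag{10}$$

For size-independent payoffs, the definition (1) of $\tau$ turns the right-hand side into $(1-1/n)L(\tau)$. The chain rule applied to $g(r)=f_m(r,r)$ gives $g'(r^*)=f^*_{rm}+f^*_{mm}$. Therefore

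$$f^*_{mm}=g'(r^*)-f^*_{rm}=-\Big(1-\frac1n\Big)\big(a+L(\tau)\big),$$

which is (7). ∎

Equation (10) and the chain rule also hold for size-dependent payoffs, under the assumption in Sect. 2.2. A singular strategy is then a branching point exactly when $f^*_{rm}<g'(r^*)<0$. Differentiating (3), and then subtracting (10), gives

$$g'(r^*)=\mathbb E\big[P^*_{11}+(1+w)P^*_{12}+wP^*_{22}\big],\qquad f^*_{mm}=\mathbb E\big[P^*_{11}+2wP^*_{12}+w^2P^*_{22}\big].$$

These are the general stability expressions in Appendix B of BGBD.
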